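# The Cost of Decoding Linear Codes over the $q$-ary Partial Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$-ary partial erasure channel (QPEC) of Cohen and Cassuto replaces a symbol, with probability $\varepsilon$, by a random set of $M$ symbols containing it. Their iterative decoder lets a GF($q$) low-density parity-check (LDPC) code of rate $R$ tolerate $\varepsilon>1-R$, at the price of computing sumsets. In this paper, we ask how far another linear code or another decoder can lower this price. Fix $\varepsilon<1$ and $R$ with $K-1<\varepsilon/(1-R)<K$, where $K\ge2$ is an integer. We first consider decoders that, like theirs, use only linear combinations and equality tests. We prove that every linear code, of any length, needs $\Omega(\min(M^K,q-M+1))$ tests per symbol to reach a small error rate. LDPC codes attain this bound once $q/M^K$ exceeds a constant. We then turn any decoder of any linear code into an algorithm for the planted $(K-1)$-SUM problem. When $q$ is polynomial in $M$ and each symbol is estimated from boundedly many positions, the best exponent of $M$ in the decoding time lies between those of planted $(K-1)$-SUM and planted $K$-SUM. Finally, we assume that learning with errors is hard for a subexponential modulus. Then there are fields for which, at $M=2$ and length $n=\lfloor\log_2q\rfloor$, polynomial-time decoding of any linear code with at most $n^{1/7}$ redundant symbols is asymptotically no better than guessing. Nonlinear codes with $O(\log n)$ redundant symbols are efficiently decodable on the same channel.

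## I. Introduction

An incomplete read of a multi-level memory cell narrows the stored level to a few candidates. Cohen and Cassuto [1] modeled this by the *$q$-ary partial erasure channel* (QPEC), whose output is either the input symbol or a random set of $M$ symbols containing it. They found its capacity, gave a set-passing decoder for GF($q$) LDPC codes, and designed degree distributions whose thresholds exceed the erasure limit $1-R$. Related channels were studied in [2], [3].

The gain over erasure decoding is paid for at the check nodes. A check node forms the sumset of its incoming sets, and the number of sums is the product of their sizes. One may hope to keep the gain and avoid this cost, for example with algebraic codes, redundant checks, or a different algorithm. In this work, we give two lower bounds on the cost, both of which apply to every GF($q$)-linear code. They are governed by the *load* $\kappa=\varepsilon/(1-R)$, the expected number of partial erasures per redundant symbol.

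The first bound is unconditional and holds at every length. It concerns decoders that compare linear combinations of received symbols for equality. For non-integer $\kappa>1$ and large enough fields, we show that the optimal number of comparisons per symbol is $\Theta(M^{\lceil\kappa\rceil})$. The second bound is a reduction and allows arbitrary algorithms. For every integer $2\le k<\kappa$, a random instance of planted $k$-SUM can be disguised as a typical channel output of any given linear code. The dimension of the instance is the number of independent parity checks that the decoder sees, so the reduction gives hardness when this number is limited. We also show that simple nonlinear codes escape this hardness.

Earlier lower bounds are of a different kind. Bounds on parity-check density [4] count the edges of the graph, and not the work at a node. The NP-hardness results of [5], [6] concern specially chosen codes and worst-case received words. Decoding a Reed–Solomon code on the QPEC with $\varepsilon=1$ is the *noisy polynomial interpolation* problem, proposed as an intractability assumption by Naor and Pinkas [7] and attacked by Bleichenbacher and Nguyen [8].

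The closest result that we know is due to Li and Shagrithaya [9], who build on Chen and Zhang [10]. They show that every long linear code within $\gamma$ of list-recovery capacity has input lists of size $M$ that are close to $M^{\Omega(R/\gamma)}$ codewords. Like our reduction, their proof uses disjoint groups of coordinates. Their lists are adversarial, however, and the obstacle is the size of the output. Our bounds hold for the random lists of the channel, even when only one codeword is compatible with them.

Section II defines the decoding models. Sections III and IV contain the two lower bounds. Section V gives the code constructions and combines them with the bounds, and Section VI concludes.

## II. The Channel and the Decoding Models

### A. Channel model

Let $\mathcal C$ be a linear code of length $n$ over GF($q$), with redundancy $r$ and rate $R=1-r/n$. Let $h_1,\dots,h_n\in\mathrm{GF}(q)^r$ be the columns of a parity-check matrix, and write $[n]=\{1,\dots,n\}$. A uniformly random codeword $x$ is transmitted.

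Each position belongs to the set $\mathcal E$ of *partial erasures* independently with probability $\varepsilon$. For $i\in\mathcal E$, the output consists of $x_i$ and a uniformly random set of $M-1$ other symbols, where $2\le M\le q$. We present it as a list $y_{i,1},\dots,y_{i,M}$ in uniformly random order, and denote by $\tau_i$ the index with $y_{i,\tau_i}=x_i$. For $i\notin\mathcal E$, the list has the single entry $x_i$, and $\tau_i=1$.

The capacity is $C=1-\varepsilon\log_qM$ [1]. In terms of the load,
$$M^\kappa=q^{(1-C)/(1-R)},\tag{1}$$
so $R\le C$ is equivalent to $q\ge M^\kappa$. We measure performance by the symbol error rate
$$P_s=\frac1n\sum_{i=1}^n\Pr(\hat x_i\ne x_i).$$
A lower bound on $P_s$ is also a lower bound on the block error probability.

### B. Comparison decoders

Associate a formal variable $Y_{i,m}$ with each received entry. A *test* is an affine form $f$ in these variables over GF($q$), and its answer tells whether $f(y)=0$. A *comparison decoder* knows $\mathcal C$ and $\mathcal E$, makes at most $N$ adaptively chosen tests, and then names one entry of each list. It may be randomized, and all its other computation is free.

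The decoder of [1] is of this type. Every element of a message is a linear combination of received entries, and both intersecting sets and removing duplicates amount to testing differences of such elements. The model also covers redundant checks, arbitrary schedules, guessing with backtracking, and Gaussian elimination over GF($q$). It gives no direct access to the digits of a field element.

### C. General decoders

In a *general decoder*, each estimate $\hat x_i$ is computed by an arbitrary randomized algorithm from the outputs in a fixed *window* $J_i\subseteq[n]$ containing $i$. Algorithms are non-uniform: the program may depend on the code and on all parameters, and its length is counted in its running time. Uniform sampling from a finite range is a basic operation.

Let $\mathcal C_J$ be the projection of $\mathcal C$ onto $J$. The *rank* of a window $J$ is $|J|-\dim\mathcal C_J$, the number of independent parity checks supported in $J$. A block decoder has windows of size $n$ and rank $r$. A fixed number of message-passing iterations on a graph of bounded degree has windows of bounded size, whatever the length and the node operations.

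### D. The planted $k$-SUM problem

Let $G$ be a finite abelian group and let $k\ge2$. An instance of *planted $k$-SUM* consists of $k$ lists $(a_{j,1},\dots,a_{j,M})$ of elements of $G$. Hidden indices $\theta_1,\dots,\theta_k\in[M]$ are independent and uniform. The planted entries $a_{j,\theta_j}$ are uniform subject to $\sum_ja_{j,\theta_j}=0$, and all other entries are independent and uniform. Problems of this form are used as hardness assumptions in cryptography [11], [12].

We denote by $\alpha_k(G,M,T)$ the largest probability with which an algorithm of time $T$ finds $\theta_1$. Guessing gives $\alpha_k\ge1/M$.

## III. A Lower Bound for Comparison Decoders

A test can be answered positively by accident, or because it expresses a parity check on transmitted symbols. This distinction is familiar from generic-group lower bounds [13], and related bounds for $k$-SUM appear in [14]. Two further effects must be handled here. A long code allows many accidents, which the decoder can combine. In addition, every decoded symbol makes other checks cheaper to use. Throughout the section, $K\ge2$ is an integer, and we condition on $\mathcal E$ and on the decoder's randomness.

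### A. Accidental equalities

Call the variable $Y_{i,m}$ *true* if $m=\tau_i$, and *false* otherwise. All forms in the space
$$\mathcal Z_\tau=\Big\{\sum_iz_iY_{i,\tau_i}:z\in\mathcal C^\perp\Big\}$$
vanish at $y$. Other forms rarely do.

**Lemma 1.** *(Accidental equalities)* Fix $\tau$, and let $f_1,\dots,f_a$ be affine forms that are linearly independent modulo $\mathcal Z_\tau$. Given $\tau$, they all vanish at $y$ with probability at most $(q-M+1)^{-a}$.

*Proof.* Choose an information set of $\mathcal C$. By adding forms of $\mathcal Z_\tau$, we eliminate the true variables outside it. The resulting forms are linearly independent. If a combination of them is a nonzero constant, they cannot all vanish.

Otherwise, order the remaining variables with the true ones first, and row-reduce so that the $a$ forms have distinct last variables. Expose the values in this order. Given the earlier values, a true variable is uniform on GF($q$), and a false variable is uniform on at least $q-M+1$ symbols. Each of the $a$ equations prescribes the value of its last variable. ∎

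### B. An observer of the decoding process

We describe an observer that follows the decoder and may look at entries of $\tau$. It maintains:

- a set $\mathcal R$ of *revealed* positions, for which it knows $\tau_i$, initially $[n]\setminus\mathcal E$;
- a set $\Phi$ of false variables, initially empty;
- a space $\mathcal P$ of forms that vanish at $y$, initially zero.

The true variables of revealed positions are called *settled*. A form *avoids* $\Phi$ if its coefficients on $\Phi$ are zero. Let $\mathcal L$ be the span of $\mathcal P$ and of those forms of $\mathcal Z_\tau$ that contain only settled variables. The observer knows $\mathcal L$, and any test in $\mathcal L$ has a positive answer. A test outside $\mathcal L$ with a positive answer is a *surprise*.

The observer performs two operations. All choices in them follow a fixed order.

*Closing.* While some word of $\mathcal C^\perp$ has between $1$ and $K-1$ nonzero positions outside $\mathcal R$, reveal these positions. This is done at the start and after each surprise has been scanned.

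*Scanning a surprise $f$.* If some form in $f+\mathcal P$ avoids $\Phi$, choose one and call it $g$. Go through the unsettled variables of $g$ in order, revealing the position of each true one. On meeting a false variable, add it to $\Phi$ and stop. The number of positions revealed is the *gain* of $f$. If there is no such $g$, the gain is $0$. In either case, replace $\mathcal P$ by the span of $\mathcal P$ and $f$.

**Lemma 2.** *(Properties of the observer)*

1. Closing reveals at most $(K-1)r$ positions in the entire run.
2. The surprises of gain less than $K$ are linearly independent modulo $\mathcal Z_\tau$.

*Proof.* Each dual word used in closing has a nonzero position outside the supports of those used earlier. These words are therefore independent, and there are at most $r$ of them. This proves the first part.

For the second part, we use the following invariant: *every form of $\mathcal P$ that avoids $\Phi$ contains only settled variables*. It holds initially, and closing preserves it. Consider a surprise $f$. If $g$ does not exist, the enlarged space has no new form avoiding $\Phi$. If $g$ exists, the forms of the enlarged space that avoid the old $\Phi$ are $cg+g_0$, where $c$ is a scalar and $g_0\in\mathcal P$ contains only settled variables. If the scan stops at a false variable, avoiding that variable forces $c=0$. If it does not stop, all variables of $g$ become settled. Thus the invariant is preserved.

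Now suppose that a surprise $f$ lies in $\mathcal P+\mathcal Z_\tau$ when it is made. Then $f+\mathcal P$ contains some $z\in\mathcal Z_\tau$. This form avoids $\Phi$, so $g$ exists. By the invariant, $g-z$ contains only settled variables. The unsettled variables of $g$ are therefore those of $z$, and they are all true. There is at least one of them, since $f\notin\mathcal L$. As closing has been performed, there are at least $K$, and the gain is at least $K$.

Hence a surprise of smaller gain lies outside the span of $\mathcal Z_\tau$ and all earlier surprises. ∎

### C. The number of tests

**Theorem 3.** *(Lower bound on tests)* For every linear code, all $2\le M\le q$ and every integer $K\ge2$, a comparison decoder with at most $N$ tests satisfies
$$\frac Nn\ \ge\ \frac{\varepsilon-(K-1)(1-R)-3P_s}{15(K+1)}\,\min\big(M^K,\ q-M+1\big).\tag{2}$$

*Proof.* We may assume that exactly $N$ tests are made. Let $W$ be the sum of all gains. Among the positions that are never revealed, let $U$ be the number decoded correctly and $F$ the number decoded incorrectly. By Lemma 2,
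$$W+U+F\ge|\mathcal E|-(K-1)r.\tag{3}$$
Put $\beta=1+1/K$. We will bound the expectation of $\beta^{W+U-2F}$.

The *record* of a run is the sequence $\omega=(\omega_1,\dots,\omega_N)$, where $\omega_j$ is the gain of test $j$ if it is a surprise, and $\omega_j=*$ otherwise. Let $W(\omega)$ be the sum of its numerical entries, and let $a(\omega)$ be the number of those that are less than $K$.

Given any such sequence $\omega$ and access to $\tau$, we can replay the decoder and the observer without $y$:

- If $\omega_j=*$, answer positively exactly when the test lies in $\mathcal L$.
- If $\omega_j=w$, answer positively and take the first $w$ unsettled variables of $g$. For each such variable $Y_{i,m}$, read $\tau_i$ and abort unless $\tau_i=m$. Add the next unsettled variable, if there is one, to $\Phi$. Then update $\mathcal R$ and $\mathcal P$.
- In closing, read the required entries of $\tau$.
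- At the end, read all remaining entries and compare them with the decoder's output.

We also abort if the $w$ variables do not exist, or do not belong to distinct unrevealed positions. If the actual record is $\omega$, the replay does not abort and reproduces the actual run.

The replay reads each $\tau_i$ at most once. The position read, and the index with which it is compared, depend only on $\omega$ and on earlier reads. For fixed $\omega$ and uniform $\tau$, each comparison therefore succeeds with conditional probability $1/M$. Each final comparison contributes to the expectation the factor
$$\frac\beta M+\Big(1-\frac1M\Big)\beta^{-2}\le\frac{\beta+\beta^{-2}}2\le1.$$
The last inequality holds at $\beta=1$ and $\beta=3/2$, and between them by convexity. Consequently, in the replay,
$$\mathbb E_\tau\big[\mathbf 1\{\text{no abort}\}\,\beta^{W+U-2F}\big]\le(\beta/M)^{W(\omega)}.\tag{4}$$

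Next fix both $\tau$ and $\omega$, and suppose that the record $\omega$ is possible given $\tau$. The replay determines the $a(\omega)$ surprises of gain less than $K$. They are independent modulo $\mathcal Z_\tau$ by Lemma 2, and they must all vanish at $y$ for the record to be $\omega$. By Lemma 1,
$$\Pr(\text{record}=\omega\mid\tau)\le(q-M+1)^{-a(\omega)}.\tag{5}$$

We combine (4) and (5) and sum over $\omega$. The sum factors over the $N$ entries, so in the actual run
$$\mathbb E\,\beta^{W+U-2F}\le(1+\xi)^N,\qquad \xi=\sum_{w=0}^{K-1}\frac{(\beta/M)^w}{q-M+1}+\sum_{w\ge K}(\beta/M)^w.$$
Since $\beta/M\le3/4$ and $\beta^K\le e$,
$$\xi\le\frac4{q-M+1}+\frac{4e}{M^K}\le\frac{15}{\min(M^K,q-M+1)}.$$
Jensen's inequality and $\ln\beta\ge1/(K+1)$ give $\mathbb E[W+U-2F]\le(K+1)N\xi$. Together with (3), this yields
$$3\,\mathbb EF\ge|\mathcal E|-(K-1)r-(K+1)N\xi.$$
We finally average over $\mathcal E$ and the decoder's randomness. Then $\mathbb E|\mathcal E|=\varepsilon n$ and $\mathbb EF\le nP_s$, and (2) follows. ∎

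To interpret the bound, fix $\varepsilon$ and $R$ with $\kappa>1$, and take $K=\lceil\kappa\rceil$. If $R\le C$, then $q\ge M^\kappa$, so $q-M+1\ge(1-2^{1-\kappa})M^\kappa$. By (1), a sufficiently small error rate requires
$$\Omega\big(q^{(1-C)/(1-R)}\big)$$
tests per symbol, with a constant depending only on $\varepsilon$ and $R$. The theorem also limits message truncation. If a decoder computes $T$ values per symbol and compares each with at most $S$ stored values, then (2) is a lower bound on $TS$.

## IV. A Lower Bound for General Decoders

Comparison decoders do not exhaust the possibilities. For instance, when $M=2$ and $q$ is even, every output set is an affine line over GF(2), and binary Gaussian elimination is an optimal decoder. We now allow arbitrary algorithms.

### A. Disjoint bases among the erased columns

We use Edmonds' base-packing theorem [15]. It states that a finite family $S$ of vectors contains $k$ disjoint bases of its span if and only if
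$$|S\setminus X|\ge k(\operatorname{rank}S-\operatorname{rank}X)\quad\text{for all }X\subseteq S.\tag{6}$$

Call a position $i\in\mathcal E$ *$k$-covered* if $h_i=0$, or if there are disjoint sets $B_1,\dots,B_k\subseteq\mathcal E$, with $i\in B_1$, whose columns are bases of one common subspace.

**Lemma 4.** *(Covered positions)* At most $kr$ positions of $\mathcal E$ are not $k$-covered.

*Proof.* Otherwise, the uncovered positions contain a nonempty set $S$ with $|S|\ge k\operatorname{rank}S$. Choose $S$ minimal. Every nonempty proper subset $X$ has $|X|<k\operatorname{rank}X$, so (6) holds. The columns of $S$ are nonzero, so the resulting bases are nonempty. Their elements are $k$-covered, a contradiction. ∎

### B. The reduction

The reduction spreads each $k$-SUM list over the positions of one basis. A uniform vector has independent uniform coordinates in any basis. The resulting sets therefore look like independent channel outputs, although their correct entries come from one hidden index.

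**Theorem 5.** *(Reduction from planted $k$-SUM)* Let $k\ge2$ and $D\ge1$ be integers, and let $\mathcal C$ be any linear code with $k(1-R)<\varepsilon$. Suppose that a general decoder has windows of size at most $Q$ and rank at most $D$, and computes each estimate in time $T$. Then
$$P_s\ \ge\ \big(\varepsilon-k(1-R)\big)\Big(1-\alpha_k\big(\mathrm{GF}(q)^D,M,T+T_0\big)-\frac{kDM^2}q\Big),\tag{7}$$
where $T_0=M\cdot\mathrm{poly}(k,Q,D,\log q)$.

*Proof.* Write $\alpha$ for the value of $\alpha_k$ in (7), and put $\eta=kDM^2/q$. Fix $\mathcal E$ and a $k$-covered position $i$. It suffices to prove
$$\Pr(\hat x_i=x_i\mid\mathcal E)\le\alpha+\eta,\tag{8}$$
because Lemma 4 and averaging over $\mathcal E$ then give (7).

Let $J=J_i$, and let $\bar h_l$ be the image of $h_l$ modulo the span of the columns outside $J$. A word $c\in\mathrm{GF}(q)^J$ belongs to $\mathcal C_J$ exactly when $\sum_{l\in J}c_l\bar h_l=0$. The vectors $\bar h_l$ thus span a space of dimension at most $D$.

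If $\bar h_i=0$, then $x_i$ is uniform and independent of the other symbols in $J$. The probability in (8) is then at most $1/M\le\alpha$.

Otherwise, take the sets $B_1,\dots,B_k$ that cover $i$. Their images span a common space $V$, of dimension between $1$ and $D$. Choose $B_j'\subseteq B_j$ whose images form a basis of $V$, with $i\in B_1'$. These sets lie in $J\cap\mathcal E$, since columns outside $J$ have image zero. Fix a linear map $\varphi$ from $\mathrm{GF}(q)^D$ onto $V$.

Given a planted instance $(a_{j,m})$, we run the following algorithm.

1. For all $j$ and $m$, compute the coordinates $u_{l,m}$ in
$$\varphi(a_{j,m})=\sum_{l\in B_j'}u_{l,m}\bar h_l.$$
2. Draw a uniform word $c\in\mathcal C_J$.
3. For $l\in\bigcup_jB_j'$, form the list $(c_l+u_{l,m})_{m\in[M]}$ and shuffle it independently. For every other $l\in J$, generate a channel output from $c_l$, according to whether $l\in\mathcal E$.
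4. Compute $\hat x_i$, and return an index $m$ with $\hat x_i=c_i+u_{i,m}$.

Define $e_l=u_{l,\theta_j}$ for $l\in B_j'$, and $e_l=0$ elsewhere in $J$. Then
$$\sum_{l\in J}e_l\bar h_l=\varphi\Big(\sum_ja_{j,\theta_j}\Big)=0.$$
Hence $e\in\mathcal C_J$, and $x=c+e$ is uniform on $\mathcal C_J$ and independent of the instance and its hidden indices.

The list at $l\in B_j'$ consists of $x_l$ and the symbols $x_l+(u_{l,m}-u_{l,\theta_j})$ for $m\ne\theta_j$. Given the hidden indices and the planted entries, the vectors $\varphi(a_{j,m})$ with $m\ne\theta_j$ are independent and uniform on $V$. All the offsets $u_{l,m}-u_{l,\theta_j}$ with $m\ne\theta_j$ are therefore independent and uniform on GF($q$).

The event that none of these lists has a repeated entry depends only on the offsets. Its probability is at least $1-kD\binom M2/q\ge1-\eta$. Conditioned on it, $x$ and the lists have exactly the joint distribution of the channel input and output on $J$, given $\mathcal E$. On this event, $\hat x_i=x_i$ implies that the algorithm returns $\theta_1$.

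The bases, the map $\varphi$ and a generator matrix of $\mathcal C_J$ are part of the program, and the total time is at most $T+T_0$. Thus $\alpha\ge(1-\eta)\Pr(\hat x_i=x_i\mid\mathcal E)$, which implies (8). ∎

The parameter $D$ limits the reach of the theorem. For $D\ge kM$ and large $q$, Gaussian elimination solves planted $k$-SUM. The theorem therefore gives no hardness for block decoders of codes with arbitrarily large redundancy.

### C. Hardness from learning with errors

For $M=2$, Theorem 5 gives superpolynomial hardness under a standard assumption. Let $\nu\to\infty$, and let $p=p(\nu)$ be a prime with $\log p\le\mathrm{poly}(\nu)$. We use the *learning with errors* (LWE) assumption of Regev [16], in the short-secret form of [17].

*LWE assumption for $p$.* There is an efficiently samplable distribution $\chi$ on the integers of absolute value at most $\Gamma=\mathrm{poly}(\nu)$ with the following property. Let $\mu\le\mathrm{poly}(\nu)$, let $\mathbf S\in\mathbb Z_p^{\mu\times\nu}$ be uniform, and let $\mathbf s\sim\chi^\nu$ and $\mathbf e\sim\chi^\mu$. Then non-uniform polynomial-time algorithms distinguish $(\mathbf S,\mathbf{Ss}+\mathbf e)$ from uniform with only negligible advantage.

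**Theorem 6.** *(Hardness for two candidates)* Assume LWE for $p$. Let $q=p^\nu$ and $M=2$, and fix $\varepsilon\in(0,1]$. Let $1\le D\le\mathrm{poly}(\nu)$, and consider any linear codes with
$$1-R\le\frac1{D\nu\ln^2\nu}.$$
Every general decoder with window rank at most $D$, and with time and window size polynomial in $\nu$, has $P_s\ge\varepsilon/2-o(1)$.

The proof, in Appendix A, combines Theorem 5 with the lossiness argument of Micciancio and Peikert [18]. The value $\varepsilon/2$ is the error rate obtained by ignoring the code and guessing.

## V. Code Design

### A. LDPC codes that resolve $K$ symbols per check

We modify the decoder of [1] so that a check node works only when it faces at most $K$ unresolved lists. To use such nodes without loss of rate, we transform a capacity-approaching ensemble for the binary erasure channel (BEC). A comparable gain is obtained by spatial coupling in [19]. For $d>K$, define
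$$F_d(z)=\Pr\big(\mathrm{Bin}(d-1,z)\le K-1\big).$$

**Lemma 7.** *(Check-degree distribution)* For integers $K\ge2$ and $a\ge1$, there is a probability distribution $(\rho_d)_{d\ge a+K}$ such that
$$\sum_d\rho_dF_d(z)=(1-z)^a\quad(0\le z\le1),\qquad\sum_d\frac{\rho_d}d=\frac1{K(a+1)}.$$

The proof is given in Appendix B.

**Theorem 8.** *(Achievability)* Let $K\ge2$, $0<\varepsilon<\min(1,K(1-R))$ and $\delta>0$. There is a constant $A=A(K,\varepsilon,R,\delta)$ such that, for all large $n$ and all $q$ and $M$, some GF($q$) LDPC code of length $n$ and rate at least $R$ has the following property. Any algorithm that solves planted $K$-SUM over GF($q$) with probability $\alpha$ yields a message-passing decoder with
$$P_s\le\delta+A\big(1-\alpha+KM^2/q\big).\tag{9}$$
Each estimate uses a window of size at most $A$, at most $A$ calls to the algorithm, and further time $AM\cdot\mathrm{polylog}\,q$.

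*Proof.* Choose $R_0$ with $\varepsilon<1-R_0<\min(1,K(1-R))$. Check-regular ensembles achieve the capacity of the BEC [20], [21]. That is, there are a variable-degree polynomial $\lambda$ and an integer $a\ge1$ such that the pair $(\lambda(z),z^a)$ has design rate at least $R_0$, and the recursion
$$z_0=\varepsilon,\qquad z_{l+1}=\varepsilon\lambda\big(1-(1-z_l)^a\big)\tag{10}$$
tends to zero.

Keep $\lambda$, and take the edge-perspective check degrees from Lemma 7. The design rate becomes at least $1-(1-R_0)/K>R$. Move all the mass above a large degree $d_c$ to $d_c$. This increases $\sum_d\rho_d/d$ by at most $1/d_c$, so the design rate stays above $R$. Since $F_d(z)$ is non-increasing in $d$, we now have $\sum_d\rho_dF_d(z)\ge(1-z)^a$.

Each message is either a symbol or "unresolved". A variable node sends a symbol if it has one from the channel or from another check. A check node sends a symbol when at most $K-1$ of its other incoming messages are unresolved. Which messages are unresolved depends only on the graph and on $\mathcal E$. Their density evolves by the map
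$$z\mapsto\varepsilon\lambda\Big(1-\sum_d\rho_dF_d(z)\Big),$$
which is dominated by (10).

We can thus fix a number of iterations after which density evolution leaves a fraction less than $\delta/2$ of the symbols unresolved. By the standard concentration theorem [21], for all large $n$ some simple graph of the ensemble leaves an expected fraction at most $\delta$. Give it arbitrary nonzero edge labels.

It remains to compute the symbol that a check $\sum_l\gamma_lx_l=0$ sends to a partially erased neighbor $v$. Let $I$ consist of $v$ and the other neighbors whose messages are unresolved, so that $|I|\le K$.

1. Take the received lists of the positions $l\in I$, multiplied by $\gamma_l$, with the list of $v$ first.
2. Append $K-|I|$ lists, each with $0$ at a random index and independent uniform entries elsewhere.
3. Shift the $K$ lists by field elements that are uniform subject to having sum $\sum_{l\notin I}\gamma_lx_l$, as computed from the incoming symbols.
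4. Call the algorithm, and send the entry of the list of $v$ that it selects.

Suppose that the true symbols are used in step 3. Given $\mathcal E$, the input is then a planted instance conditioned on having no repeats within its first $|I|$ lists. The call fails with probability at most $1-\alpha+KM^2/q$. If none of these idealized calls fails in the computation tree of an estimate, then by induction all symbols passed in that tree are correct. The tree has bounded size, and a union bound gives (9). ∎

### B. Comparison with the lower bounds

In planted $K$-SUM over GF($q$), each index tuple other than the planted one sums to zero with probability $1/q$. Finding any zero-sum tuple therefore gives $\alpha\ge1-M^K/q$. This takes $M^K$ tests by exhaustive search, or time $M^{\lceil K/2\rceil}\mathrm{polylog}\,q$ by meeting in the middle [22].

**Corollary 9.** *(Optimal number of tests)* Fix $0<\varepsilon<1$ and $R$ with $K-1<\kappa<K$, where $K\ge2$. Fix $0<\delta<(\varepsilon-(K-1)(1-R))/3$. There are positive constants $c_1,c_2,c_3$ with the following property. For all large $n$, all $M\ge2$ and all $q\ge c_3M^K$, the least number of tests that achieves $P_s\le\delta$, over all linear codes of length $n$ and rate at least $R$ and all comparison decoders, lies between $c_1nM^K$ and $c_2nM^K$.

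*Proof.* The lower bound is Theorem 3. For the upper bound, apply Theorem 8 with $\delta/2$ and exhaustive search. Every symbol passed is a named list entry, so every tuple sum is an affine form in the received entries, and we obtain a comparison decoder. Its error rate is at most $\delta/2+A(K+1)M^K/q$, which is at most $\delta$ for large $c_3$. ∎

**Example 1.** Let $R=0.9$, so that erasure decoding reaches $\varepsilon=0.1$. Over large enough fields, the optimal number of tests per symbol is $\Theta(M^2)$ at $\varepsilon=0.15$, $\Theta(M^3)$ at $\varepsilon=0.25$, and $\Theta(M^6)$ at $\varepsilon=0.55$.

For general decoders, we compare exponents. Call $s>1$ *attainable* for a task if, for every $\delta>0$, there is a constant $Q$ such that, for infinitely many $M$, the task can be performed with error at most $\delta$ in time $M^s$ over some field of size between $M^3$ and $M^Q$. Let $\sigma_k$ be the infimum of the attainable exponents for planted $k$-SUM. Let $\sigma(\varepsilon,R)$ be the infimum for decoding some linear code of rate at least $R$ with windows of size at most $Q$. Here the length is arbitrary, the error is $P_s$, and the time is per estimate.

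**Corollary 10.** *(Decoding exponent for bounded windows)* If $0<\varepsilon<1$ and $K-1<\kappa<K$, where $K\ge3$, then
$$\sigma_{K-1}\le\sigma(\varepsilon,R)\le\sigma_K\le\lceil K/2\rceil.$$

*Proof.* Apply Theorem 5 with $k=K-1$ and $D=Q$. The group $\mathrm{GF}(q)^Q$ is the additive group of a field of size at most $M^{Q^2}$. We obtain an algorithm over this field with time $M^s+M^{1+o(1)}$ and error at most $\delta/(\varepsilon-k(1-R))+o(1)$. As $\delta$ is arbitrary, the first inequality follows. The second follows from Theorem 8, by fixing $A$ first and then choosing the error of the $K$-SUM algorithm. The third is obtained by meeting in the middle with $q\ge M^{K+1}$. ∎

The corollary uses no hardness assumption. In particular, if one exponent sufficed for bounded-window decoding of linear codes at all loads, then one exponent would suffice for planted $k$-SUM for all $k$.

### C. Nonlinear codes

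The hardness above depends on linearity over GF($q$). To show this, we use multilevel coding, which was applied to related channels in [2], [3].

**Lemma 11.** *(Tagged codes)* Let $b$ be an integer with $1\le b\le\log_2q$. Let $\mathcal C_0$ be a binary linear code of length $n$ and rate $R_0$, whose iterative decoder has bit erasure rate $P_0$ on the BEC with erasure probability $\varepsilon$. There is a $q$-ary code with
$$R\ge1-\frac{1+b(1-R_0)}{\log_2q},\qquad P_s\le P_0+M2^{-b}.$$
It is decoded by $b$ runs of the erasure decoder and one pass over the lists.

*Proof.* Number the symbols from $0$ to $q-1$, and keep the first $2^b\lfloor q/2^b\rfloor$ of them. The *tag* of a kept symbol consists of its $b$ lowest bits. Take all words of kept symbols for which each of the $b$ bit planes of tags belongs to $\mathcal C_0$. There are $\lfloor q/2^b\rfloor^n2^{bnR_0}$ such words, and $\lfloor q/2^b\rfloor\ge q/2^{b+1}$ gives the rate.

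To decode, treat the tags in $\mathcal E$ as erased and recover them. All planes have the same erasure pattern, so the expected fraction of tags left unknown is $P_0$. Then select from each list an entry with the recovered tag. Each false entry has that tag with probability at most $2^{-b}$. ∎

Take $b=\lceil\log_2(M/\delta)\rceil$, and an LDPC code with $1-R_0\le\varepsilon+\delta$ and $P_0\le\delta$. For $q\ge2M/\delta$, this gives $P_s\le2\delta$ at rate at least
$$C-\delta-\frac{2+\log_2(1/\delta)}{\log_2q}.$$
For fixed $\varepsilon$ and $\delta$, the decoding time is $M\cdot\mathrm{polylog}\,q$ per symbol, regardless of the load. Under LWE, we obtain a superpolynomial separation for block decoders.

**Corollary 12.** *(Linear versus nonlinear codes)* Let $p$ be a prime between $2^{\sqrt\nu}$ and $2^{\sqrt\nu+1}$. Put $q=p^\nu$, $n=\lfloor\log_2q\rfloor$ and $M=2$, and fix $0<\varepsilon<1$. As $\nu\to\infty$:

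1. The single parity-check code has vanishing block error probability under maximum-likelihood decoding.
2. A nonlinear code with $O(\log n)$ redundant symbols has vanishing block error probability under polynomial-time decoding.
3. Assuming LWE for $p$, every linear code with $r\le n^{1/7}$ has $P_s\ge\varepsilon/2-o(1)$ under every polynomial-time decoder.

*Proof.* Each incorrect selection of list entries satisfies the single check with probability at most $1/(q-1)$. The expected number of selections is $(1+\varepsilon)^n$, and $q\ge2^n$. This proves the first part.

For the second, use Lemma 11 with $\mathcal C_0=\{0\}$ and $b=\lceil2\log_2n\rceil$. The redundancy is at most $b+1$ symbols, and the block error probability is at most $2/n$.

For the third, use Theorem 6 with $D=\lceil n^{1/7}\rceil$. Since $\nu=\Theta(n^{2/3})$, we have $(1-R)D\nu\ln^2\nu=O(n^{-1/21}\ln^2n)$, which tends to zero. ∎

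The third part includes the Reed–Solomon codes with these parameters, for every choice of evaluation points.

## VI. Conclusion

This work bounds how far the decoding cost of the scheme of Cohen and Cassuto can be reduced within GF($q$)-linear codes. For comparison decoders over large enough fields, each additional unit of load multiplies the optimal number of tests by a factor of order $M$, and LDPC codes are optimal up to a constant at non-integer loads. For arbitrary algorithms with bounded windows, the decoding exponent lies between those of two consecutive planted sum problems. Under LWE, there are parameters at which no linear code is efficiently decodable, although a nonlinear code of higher rate is.

Two questions remain open. Our reduction does not give hardness for unrestricted decoders of codes with arbitrarily large redundancy, and it would be interesting to extend it to them. It is also not known whether the upper bound $\sigma_K$ in Corollary 10 is always the true decoding exponent.

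## Appendix A: Proof of Theorem 6

Put $\mu=D\nu$ and $k=\lceil\mu(\ln\nu)^{3/2}\rceil$, and identify $\mathrm{GF}(q)^D$ with $\mathbb Z_p^\mu$. Then $k\le\mathrm{poly}(\nu)$, $k(1-R)\to0$ and $kDM^2/q\to0$. By Theorem 5, it suffices to show that a polynomial-time algorithm finds $\theta_1$ with probability at most $1/2+o(1)$.

Let $\mathbf A\in\mathbb Z_p^{\mu\times k}$ and $\mathbf b\in\{0,1\}^k$ be uniform, and denote the columns of $\mathbf A$ by $\mathbf A_j$. Given $(\mathbf A,\mathbf{Ab})$, draw $v_1,\dots,v_k$ uniformly subject to $\sum_jv_j=-\mathbf{Ab}$, and form the lists $(v_j,v_j+\mathbf A_j)$. The entries $v_j+b_j\mathbf A_j$ are uniform subject to having sum zero, and are independent of $(\mathbf A,\mathbf b)$. The other entries differ from them by $\pm\mathbf A_j$. The lists are thus a planted instance with $\theta_j=b_j+1$. It remains to show that $b_1$ cannot be predicted from $(\mathbf A,\mathbf{Ab})$.

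Let $\mathbf A'=\mathbf{SZ}+\mathbf E$, where $\mathbf S\in\mathbb Z_p^{\mu\times\nu}$ is uniform and the entries of $\mathbf Z$ and $\mathbf E$ are independent samples of $\chi$. Replacing one column at a time, the LWE assumption shows that $\mathbf A'$ is indistinguishable from $\mathbf A$. A distinguisher can choose $\mathbf b$ itself and check the prediction. The success probability therefore changes by $o(1)$ when $\mathbf A$ is replaced by $\mathbf A'$.

For fixed $\mathbf A'$, the vector $\mathbf A'\mathbf b=\mathbf S(\mathbf{Zb})+\mathbf{Eb}$ takes at most $(2k\Gamma+1)^{\nu+\mu}$ values. The bits of $\mathbf b$ are independent of one another and of $\mathbf A'$, and the columns of $\mathbf A'$ are exchangeable. Hence, in nats,
$$I(b_1;\mathbf A',\mathbf A'\mathbf b)\le\frac1kI(\mathbf b;\mathbf A',\mathbf A'\mathbf b)\le\frac{(\nu+\mu)\ln(2k\Gamma+1)}k=O\big((\ln\nu)^{-1/2}\big).$$
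By Pinsker's inequality, every predictor of $b_1$ from $(\mathbf A',\mathbf A'\mathbf b)$ succeeds with probability at most $1/2+o(1)$. ∎

## Appendix B: Proof of Lemma 7

For $d>K$, we have $F_d(0)=1$, $F_d(1)=0$ and
$$-F_d'(z)=(d-1)\binom{d-2}{K-1}z^{K-1}(1-z)^{d-1-K}.$$
Each of the $K$ binomial probabilities in $F_d$ integrates to $1/d$, so $\int_0^1F_d(z)\,dz=K/d$. For $d=a+K+j$ with $j\ge0$, define
$$\rho_d=\frac{a\binom{j+K-2}{K-2}}{(d-1)\binom{d-2}{K-1}}.$$
For $0<z<1$, the negative binomial series gives
$$-\sum_d\rho_dF_d'(z)=az^{K-1}(1-z)^{a-1}\sum_{j\ge0}\binom{j+K-2}{K-2}(1-z)^j=a(1-z)^{a-1}.$$
All terms are non-negative, so we may integrate term by term from $z$ to $1$. This gives $\sum_d\rho_dF_d(z)=(1-z)^a$ on $[0,1]$. Setting $z=0$ shows that $\sum_d\rho_d=1$, and integrating over $[0,1]$ shows that $K\sum_d\rho_d/d=1/(a+1)$. ∎

## References

[1] R. Cohen and Y. Cassuto, "Iterative decoding of LDPC codes over the $q$-ary partial erasure channel," *IEEE Trans. Inf. Theory*, 2016; arXiv:1510.05311.

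[2] R. Cohen, N. Raviv, and Y. Cassuto, "LDPC codes over the $q$-ary multi-bit channel," arXiv:1706.09146.

[3] C. Mayer, *On Coding for Partial Erasure Channels*, Ph.D. dissertation, University of Nebraska–Lincoln, 2018.

[4] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inf. Theory*, 2003.

[5] E. Berlekamp, R. McEliece, and H. van Tilborg, "On the inherent intractability of certain coding problems," *IEEE Trans. Inf. Theory*, 1978.

[6] V. Guruswami and A. Vardy, "Maximum-likelihood decoding of Reed–Solomon codes is NP-hard," *IEEE Trans. Inf. Theory*, 2005.

[7] M. Naor and B. Pinkas, "Oblivious transfer and polynomial evaluation," in *Proc. STOC*, 1999.

[8] D. Bleichenbacher and P. Q. Nguyen, "Noisy polynomial interpolation and noisy Chinese remaindering," in *Proc. EUROCRYPT*, 2000.

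[9] R. Li and N. Shagrithaya, "Near-optimal list-recovery of linear code families," arXiv:2502.13877.

[10] Y. Chen and Z. Zhang, "Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds," in *Proc. STOC*, 2025.

[11] R. LaVigne, A. Lincoln, and V. Vassilevska Williams, "Public-key cryptography in the fine-grained setting," in *Proc. CRYPTO*, 2019.

[12] S. Agrawal, S. Saha, N. I. Schwartzbach, A. Vanukuri, and P. N. Vasudevan, "$k$-SUM in the sparse regime: Complexity and applications," in *Proc. CRYPTO*, 2024.

[13] V. Shoup, "Lower bounds for discrete logarithms and related problems," in *Proc. EUROCRYPT*, 1997.

[14] J. Erickson, "Lower bounds for linear satisfiability problems," *Chicago J. Theor. Comput. Sci.*, 1999.

[15] J. Edmonds, "Lehman's switching game and a theorem of Tutte and Nash-Williams," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

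[16] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[17] B. Applebaum, D. Cash, C. Peikert, and A. Sahai, "Fast cryptographic primitives and circular-secure encryption based on hard learning problems," in *Proc. CRYPTO*, 2009.

[18] D. Micciancio and C. Peikert, "Hardness of SIS and LWE with small parameters," in *Proc. CRYPTO*, 2013.

[19] S. Walzer, "Peeling close to the orientability threshold: Spatial coupling in hashing-based data structures," in *Proc. SODA*, 2021.

[20] M. A. Shokrollahi, "New sequences of linear time erasure codes approaching the channel capacity," in *Proc. AAECC*, 1999.

[21] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[22] E. Horowitz and S. Sahni, "Computing partitions with applications to the knapsack problem," *J. ACM*, 1974.
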